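# Which Valuations Make Viral Advertising Easy to Price? A Hazard-Rate Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the viral advertising model of Zhang, Qian, Li and Lu, a provider divides a budget into offers, and a user who is offered $p$ shares the advertisement with probability $F(p)$. Their greedy strategy guarantees about $1-1/e$ of the optimal spread for every concave $F$. We ask for which $F$ the optimum itself can be approached.

In this paper, we answer the question for every continuous $F$ with $F(0)=0$, in the Coverage, Independent Cascade and Linear Threshold models. If $F$ has a nonincreasing hazard rate, there is a fully polynomial approximation scheme, randomized in the last two models. For every other $F$, approximating the optimum within some constant factor is NP-hard, even with identical users in an acyclic network of bounded degree. For concave $F$ the dichotomy is robust: an explicit ratio $\rho(F)$ can be approached, while $1-c(1-\rho(F))^{36}$ is NP-hard whenever $\rho(F)<1$, for an absolute constant $c>0$. For concave $F$ with nondecreasing hazard rate, $\rho(F)$ is the exact approximation threshold in the Coverage and Independent Cascade models.

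**Keywords:** Viral advertising · Pricing · Hazard rate · Hardness of approximation

## 1 Introduction

A viral campaign begins by persuading some users to share an advertisement. Zhang et al. [17] model this step by a valuation curve $F$, which gives the probability that an offer is accepted. They allow any concave curve, and they experiment with linear, square-root and rational ones. Their guarantee is the same for all of these curves, and their hardness statement concerns only the linear one. A provider, however, faces one particular population. It is natural to ask: *which valuation curves make the pricing problem hard?*

The answer can be read from a very small example. Suppose that two identical users can reach the same audience. Offers $p$ and $p'$ miss the audience with probability $(1-F(p))(1-F(p'))$. For some curves an equal split of the money is always best. For the others, some budget is better split unequally. We show that this example decides the complexity of the whole problem. In the first case, every network can be priced almost optimally. In the second case, however small the advantage of the unequal split, it can be used to encode Max-Cut.

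### 1.1 Our Results

All curves are continuous with $F(0)=0$. Our contributions are as follows.

- We classify all such curves, concave or not, in the Coverage, Independent Cascade (IC) and Linear Threshold (LT) models. Curves with nonincreasing hazard rate admit an approximation scheme. Every other curve gives a constant NP-hardness gap (Theorem 1). The hardness direction is our main result.
- For concave curves we define a ratio $\rho(F)$, which equals 1 exactly in the tractable case. The hardness gap is at least a fixed polynomial in $1-\rho(F)$, with no smoothness assumption (Theorem 2). A discrete exchange strategy achieves $\rho(F)-\varepsilon$ (Theorem 3), which beats $1-1/e$ for every concave curve except those of the uniform distributions.
- For concave curves whose hazard rate is smallest at price zero, beating $\rho(F)$ by a constant is NP-hard in the Coverage and IC models (Theorem 4).

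### 1.2 Related Work

Kempe et al. [11] proved a guarantee of about $1-1/e$ for general marketing strategies with diminishing returns. Fractional incentives were studied further in [4,5,16,17], where the guarantees for general concave curves are at most $1-1/e$. Theorem 1 of [17] asserts NP-hardness for the linear curve on a path. Its proof applies the hardness of general quadratic programming to one fixed family of matrices, and we do not rely on it.

For $F(p)=\min\{p,1\}$ and an integer budget, pricing is ordinary influence maximization, by pipage rounding [1]. That problem has threshold $1-1/e$ for Coverage and IC [8,11]. For LT it is APX-hard [13], and Liu and Tao [12] recently proved this on acyclic networks. These results concern a single curve, whose optimal offers can be taken to be 0 or 1. For a general curve there need be no preferred offers, and a reduction has to create them.

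The tractable side starts from a known observation: coverage becomes concave when sets are chosen with probabilities $1-e^{-p}$. This is the convex rounding of Dughmi et al. [6], and it also appears in budget allocation [14]. Ratios above $1-1/e$ are known for other coverage problems, namely with concave rewards for repeated coverage [2] and with budgets linear in the number of sets [9]. The use of Max-Cut as the single source of hardness follows the dichotomy for finite-valued constraint problems [15], which concerns exact optimization over finite domains. Theorem 4 uses a form of Feige's theorem due to Ezra et al. [7].

## 2 Preliminaries

### 2.1 Pricing Model

A *curve* is a continuous nondecreasing function $F:[0,\infty)\to[0,1]$ with $F(0)=0$ that is not identically zero. Write $\bar F=1-F$ and $\varphi=-\ln\bar F$. A curve has *nonincreasing hazard rate*, or is *DHR*, if $\varphi$ is finite and concave. Every DHR curve is concave. By continuity, a curve is DHR exactly when
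$$\bar F(p)\bar F(p')\ge \bar F\big(\tfrac{p+p'}2\big)^2\qquad\text{for all }p,p'\ge0,$$
which is the condition from the introduction.

For a concave curve, let $F'$ be the right derivative. The hazard rate is $h=F'/\bar F$, with $h=\infty$ where $F=1$, so that $\varphi(p)=\int_0^p h$. We flatten the curve by never letting its hazard rate rise:
$$h_*(p)=\inf_{0<t\le p}h(t),\qquad G(p)=1-e^{-\int_0^p h_*},\qquad \rho(F)=\inf_{p>0}\frac{G(p)}{F(p)}.$$

**Lemma 1.** *For a concave curve, $1-1/e\le\rho(F)\le1$. The upper bound is attained exactly by DHR curves, and the lower bound exactly by the curves $\min\{p/\tau,1\}$.*

*Proof.* The curve $G$ is DHR and $G\le F$, with equality if $F$ is DHR. This settles the upper bound. For $t\le p$ we have $h(t)\ge F'(t)\ge F'(p)$. Hence $h_*\ge F'$ and $G\ge1-e^{-F}\ge(1-1/e)F$. For $\min\{p/\tau,1\}$, equality holds at $p=\tau$.

Suppose that $G/F\to1-1/e$ along some sequence. As $(1-e^{-x})/x$ is strictly decreasing, $F(p)\to1$ and $\int_0^p(h_*-F')\to0$ along this sequence. Thus $h_*(p)=F'(p)>0$ for almost all $p$ with $F(p)<1$. Take such a $p$ and any $0<t<p$. On $[t,p]$ we have $h\ge F'(p)/\bar F(t)>h_*(p)$. So the infimum defining $h_*(p)$ is approached below $t$, which gives $F'(p)=h_*(p)\ge F'(t)$. Hence $F$ is linear until it reaches 1. □

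### 2.2 Information Diffusion Models

Each of the three models has a live-edge description [11]. A user $v$ becomes active exactly when a random set $R_v\ni v$ contains an initial adopter.

- *Coverage model.* The set $R_v$ consists of $v$ and its in-neighbors.
- *IC model.* Edges are live independently with given probabilities, and $R_v$ consists of the users with a live path to $v$.
- *LT model.* Each user selects at most one incoming edge, with probabilities equal to the edge weights. The set $R_v$ is found by following selected edges backwards from $v$.

### 2.3 Problem and Optimization Objective

There are $n$ users, and user $i$ accepts the offer $p_i\ge0$ independently with probability $F_i(p_i)$. With $\omega_R=\sum_v\Pr[R_v=R]$, the expected spread is
$$f(\mathbf p)=\sum_R\omega_R\Big(1-\prod_{i\in R}\bar F_i(p_i)\Big).\tag{1}$$
Let $OPT$ be its maximum subject to $\sum_ip_i\le B$. We write $\mathrm{Pricing}(F)$ for the problem in which all users have the same fixed curve $F$.

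Running times count arithmetic operations and evaluations of the curves. Hardness statements are gap results for the value $OPT$. The spread is easy to compute on our hard networks, so these statements also apply to finding prices whenever $F$ can be evaluated efficiently.

**Theorem 1.** *Fix a curve $F$ and one of the three diffusion models.*

*(a) If $F$ is DHR, then $\mathrm{Pricing}(F)$ has a $(1-\varepsilon)$-approximation in time polynomial in $n$ and $1/\varepsilon$. The algorithm is randomized for IC and LT.*

*(b) Otherwise there is $\varepsilon_F>0$ such that approximating $\mathrm{Pricing}(F)$ within $1-\varepsilon_F$ is NP-hard. This holds on acyclic networks whose paths have at most three edges and whose degrees are bounded in terms of $F$.*

We prove (b) in Section 3 and (a) in Section 4.

## 3 Hardness for Every Other Curve

We first treat concave curves, for which we obtain a uniform bound.

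**Theorem 2.** *There is an absolute constant $c>0$ such that, for every concave curve with $\delta=1-\rho(F)>0$, Theorem 1(b) holds with $\varepsilon_F=c\,\delta^{36}$.*

Fix such a curve. We use refusal probabilities as variables. For $x\in[0,1]$ let
$$P(x)=\min\{p:\bar F(p)\le x\},$$
with $P(x)=\infty$ if no such price exists. The function $P$ is convex and lower semicontinuous, and $\bar F(P(x))=x$ whenever $P(x)$ is finite.

### 3.1 From a Rising Hazard Rate to Unequal Prices

The first lemma shows that unequal offers save money at every small scale.

**Lemma 2.** *For every $0<w\le\delta/12$ there are $a>0$ and $M\in(0,e^{-w}]$, with $P(M)<\infty$, such that $C=aP$ satisfies*
$$C(x)\ge C(M)-M(x-M)\quad\text{for all }x\in[0,1],\tag{2}$$
$$C(Me^{w})+C(Me^{-w})\le2C(M)-\delta^4w^2/32.\tag{3}$$

*Proof.* Let $U=\ln(2/\delta)\le1/\delta$. There are $0<p_1<p_2$ with $\varphi(p_2)\le U$ and $h(p_2)>e^{\delta/2}h(p_1)$. Otherwise $\int_0^ph_*\ge e^{-\delta/2}\min\{\varphi(p),U\}$ for all $p$, and so
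$$G\ge e^{-\delta/2}\min\{F,1-\delta/2\}\ge(1-\delta/2)^2F.$$
This contradicts $\rho(F)=1-\delta$.

Put $u_i=\varphi(p_i)$. Since $F'(p_2)>0$, the function $Q(u)=P(e^{-u})$ inverts $\varphi$ on $[0,u_2]$. It is the integral of $q(u)=1/h(Q(u))$. Moreover $q(u)e^u=1/F'(Q(u))$ is nondecreasing. As $q(u_1)>e^{\delta/2}q(u_2)$, it follows that $u_2-u_1>\delta/2$.

Let $N=\lfloor(u_2-u_1)/w\rfloor-1$, so that $1\le N\le1/(\delta w)$. For $0\le j\le N$ let
$$d_j=Q(u_1+(j+1)w)-Q(u_1+jw).$$
Monotonicity of $q(u)e^u$ gives $d_0\ge wq(u_1)e^{-w}$ and $d_N\le wq(u_2)e^{2w}$. Hence $\ln(d_0/d_N)\ge\delta/2-3w\ge\delta/4$, and some $j\ge1$ has $\ln(d_{j-1}/d_j)\ge\delta^2w/4$. For $u=u_1+jw$ we have $d_j\ge wq(u)/2$, and therefore
$$2Q(u)-Q(u-w)-Q(u+w)=d_{j-1}-d_j\ge q(u)\,\delta^2w^2/8.$$

Take $M=e^{-u}$ and $a=M^2/q(u)$. Since $M\ge\delta/2$, we obtain (3). Finally, $F'(P(M))=M/q(u)$, so concavity of $F$ gives $M-x\le\frac{M}{q(u)}(P(x)-P(M))$. Multiplying by $M$ gives (2). □

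### 3.2 Switches and Couplers

A *switch* is a pair of variables with exactly two optimal states, which are mirror images of each other. A general curve may have a continuum of optimal splits. We isolate one by the standard device of taking a farthest point and then tilting the objective.

**Lemma 3.** *There are $\alpha\in[1,2]$, $\beta\in[0,1]$, $a_1>0$ and $\xi,\zeta\in[0,1]$ with $\xi-\zeta\ge\delta^3/48$ such that*
$$W(x,y)=\alpha xy+\beta(x+y)+a_1\big(P(x)+P(y)\big)$$
*has a finite value $W_0=W(\xi,\zeta)$ and satisfies $W(x,y)\ge W_0+\kappa\,e(x,y)^2$ on $[0,1]^2$. Here $e(x,y)$ is the $\ell_\infty$ distance to $\{(\xi,\zeta),(\zeta,\xi)\}$, and $\kappa=\Omega(\delta^{12})$ with an absolute constant.*

*Proof.* Apply Lemma 2 with $w=\delta/12$, and set $a_1=a$. The saving in (3) is $\Delta=\delta^6/4608$. Let
$$H(x,y)=xy+C(x)+C(y),\qquad\Psi(x,y)=(x+y,\ xy).$$
Put $\gamma=\Delta/10$ and $\mathbf o=(2,1)$. By lower semicontinuity and symmetry, $H-\gamma\|\Psi-\mathbf o\|_2^2$ attains its minimum on $[0,1]^2$ at some $(\xi,\zeta)$ with $\xi\ge\zeta$.

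Since $\|\Psi-\mathbf o\|_2^2\le5$, comparison with the point $(Me^w,Me^{-w})$ gives $H(\xi,\zeta)\le H(M,M)-\Delta/2$. On the other hand, (2) gives
$$H(\xi,\zeta)-H(M,M)\ge(\xi-M)(\zeta-M)\ge-(\xi-\zeta)^2/4.$$
Thus $\xi-\zeta\ge\sqrt{2\Delta}=\delta^3/48$.

Let $\Psi_0=\Psi(\xi,\zeta)$ and $W=H+2\gamma\langle\mathbf o-\Psi_0,\Psi\rangle$. This has the required form, with $\alpha=1+2\gamma(1-\xi\zeta)$ and $\beta=2\gamma(2-\xi-\zeta)$. Expanding the square in the minimality of $(\xi,\zeta)$ gives $W\ge W_0+\gamma r^2$, where $r=\|\Psi-\Psi_0\|_2$. Now
$$|(x-\xi)(x-\zeta)|=|x(x+y-\xi-\zeta)-(xy-\xi\zeta)|\le2r.$$
One factor on the left has absolute value at least $(\xi-\zeta)/2$. So $x$ is within $4r/(\xi-\zeta)$ of one of $\xi,\zeta$. Since $|x+y-\xi-\zeta|\le r$, the variable $y$ is within $5r/(\xi-\zeta)$ of the other. We may take $\kappa=\gamma(\xi-\zeta)^2/25$. □

A *coupler* is one further variable, placed between the first variable of a switch and the second variable of another. Two couplers will reward two switches for disagreeing. This indirect link keeps the network acyclic and can be realized in the LT model. Let $t=12/\delta$ and $\tilde x=(x+t)/(1+t)$.

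**Lemma 4.** *There are $\mu\in(0,2]$ and $a_2>0$ such that*
$$J(x,y)=\min_{z\in[0,1]}\big\{\mu\,\tilde x\,z\,\tilde y+a_2P(z)\big\}$$
*is 1-Lipschitz in each argument and, with $J_0=J(\xi,\zeta)=J(\zeta,\xi)$,*
$$\Gamma:=2J_0-J(\xi,\xi)-J(\zeta,\zeta)=\Omega(\delta^{12})$$
*with an absolute constant.*

*Proof.* Let $w=\ln(\tilde\xi/\tilde\zeta)$. It lies between $(\xi-\zeta)/(1+t)$ and $(\xi-\zeta)/t$, so $\delta^4/624\le w\le\delta/12$. Apply Lemma 2 with this $w$ to obtain new $M$ and $C=a_2P$. Set $\mu=M/(\tilde\xi\tilde\zeta)\le(13/12)^2$. The Lipschitz constant is at most $\mu/(1+t)\le1$.

By (2), $J_0=M^2+C(M)$. We have $\mu\tilde\xi^2=Me^w$ and $\mu\tilde\zeta^2=Me^{-w}$. Trying $z=Me^{-w}$ and $z=Me^w$, respectively, gives
$$J(\xi,\xi)+J(\zeta,\zeta)\le2M^2+C(Me^{-w})+C(Me^w).$$
By (3), $\Gamma\ge\delta^4w^2/32$. □

### 3.3 The Reduction

*Proof of Theorem 2.* We use the following result of Berman and Karpinski [3]. There are absolute constants $c_1>c_0>0$ such that, for a cubic graph on $\nu$ vertices (parallel edges allowed), it is NP-hard to distinguish a maximum cut of at least $c_1\nu$ edges (YES) from one of at most $c_0\nu$ edges (NO). Taking disjoint copies, we may assume that $\nu$ is large.

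Let $\eta=(c_1-c_0)\Gamma/10$ and $K_0=\max\{1,2/(\kappa\eta)\}$. Choose $K\in[K_0,2K_0]$ so that $Ka_1/a_2$ is rational. All constants below depend only on $F$ and are built into the reduction.

**The polynomial.** Introduce variables $x_u,y_u\in[0,1]$ for each vertex $u$, and $z_{uv}\in[0,1]$ for each of the $3\nu$ oriented edges. Define
$$\mathrm{Miss}=K\sum_u\big(\alpha x_uy_u+\beta(x_u+y_u)\big)+\mu\sum_{(u,v)}\tilde x_u\,z_{uv}\,\tilde y_v,$$
$$\mathrm{Cost}=Ka_1\sum_u\big(P(x_u)+P(y_u)\big)+a_2\sum_{(u,v)}P(z_{uv}).$$

Given a cut with $j$ edges, set $(x_u,y_u)$ to $(\xi,\zeta)$ on one side and to $(\zeta,\xi)$ on the other. Give each $z_{uv}$ a minimizing value from Lemma 4, chosen as a function of $\tilde x_u\tilde y_v$. An uncut edge contributes $2J_0$ to $\mathrm{Miss}+\mathrm{Cost}$, and a cut edge contributes $2J_0-\Gamma$. Hence
$$\mathrm{Miss}+\mathrm{Cost}=\Lambda-j\Gamma,\qquad\text{where }\Lambda=\nu(KW_0+3J_0).$$
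For these assignments, Miss and Cost are each fixed linear functions of $(\nu,j)$. Let $\mathrm{Miss}^*$ and $\mathrm{Cost}^*$ be their values at $j=c_1\nu$.

Now take any assignment in the NO case. Round each switch to its nearest state, moving it by $e_u=e(x_u,y_u)$. This defines a cut. Each switch meets six couplers, so Lemmas 3 and 4 give
$$\mathrm{Miss}+\mathrm{Cost}\ge\Lambda-c_0\nu\Gamma+\sum_u(K\kappa e_u^2-6e_u).$$
Each term of the sum is at least $-9/(K\kappa)\ge-5\eta$. Therefore
$$\mathrm{Miss}+\mathrm{Cost}\ge\mathrm{Miss}^*+\mathrm{Cost}^*+5\eta\nu.\tag{4}$$

**The users.** Choose positive integers with $N_1/N_2=Ka_1/a_2$. Create groups $X_u$ and $Y_u$ of $N_1$ users each, and groups $Z_{uv}$ of $N_2$ users each. We call these users *hubs*. Given prices, let $x_u,y_u,z_{uv}$ be the average refusal probabilities of the groups. Convexity of $P$ gives
$$\mathrm{Cost}\le\frac{a_2}{N_2}\sum_ip_i.\tag{5}$$
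Conversely, any assignment of finite cost is realized with equality in (5), by offering $P(x)$ to every member of a group with value $x$. Let $B$ be a fixed rational multiple of $\nu$ such that
$$\mathrm{Cost}^*+\eta\nu/2\le a_2B/N_2\le\mathrm{Cost}^*+\eta\nu.\tag{6}$$

Consider the following random walk, which visits one uniformly chosen member of each group it enters. Put $m_X=K(\alpha+\beta)+3\mu/(1+t)$.

| Group | Starting mass | Next step (otherwise stop) |
|---|---|---|
| $X_u$ | $m_X$ | $Y_u$ with probability $K\alpha/m_X$; each of the three $Z_{uv}$ with probability $\mu/((1+t)m_X)$ |
| $Z_{uv}$ | $\mu t/(1+t)$ | $Y_v$ with probability $1/(1+t)$ |
| $Y_u$ | $K\beta$ | none |

The total mass is $T=\nu(K(\alpha+2\beta)+3\mu)\le10K\nu$. We compute the mass of the walks on which every visited hub refuses. The walks starting in $X_u$ contribute
$$K\alpha x_uy_u+K\beta x_u+\sum_{v}\frac{\mu x_u}{1+t}z_{uv}\tilde y_v.$$
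Those starting in $Z_{uv}$ contribute $\frac{\mu t}{1+t}z_{uv}\tilde y_v$, and those starting in $Y_u$ contribute $K\beta y_u$. The total is exactly Miss.

**The network.** Let $D$ be a large constant.

In the LT model, add an edge from hub $i'$ to hub $i$ whose weight is the probability of the step $i\to i'$. Round the weights down to rationals, losing at most $1/D$ in total at each hub. A hub with starting mass $s$ receives $\lfloor Ds\rfloor$ private followers, each joined to it by an edge of weight 1.

In the Coverage and IC models there are no edges between hubs. Instead, each possible trajectory, of mass $s$, receives $\lfloor Ds\rfloor$ followers. Each of them has an edge of probability 1 from every hub on the trajectory.

These networks are acyclic, have bounded degrees, and have no path with more than three edges. The hubs themselves and all roundings affect the spread by $O(\nu)$, with a constant independent of $D$. There are at most $DT$ followers, so by concavity their own acceptances add at most $DT\cdot F(B/(DT))$. The ratio $B/T$ is constant and $F$ is continuous at zero. Thus, for a large enough constant $D$, every feasible $\mathbf p$ satisfies
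$$\big|f(\mathbf p)/D-(T-\mathrm{Miss})\big|\le\eta\nu/2.\tag{7}$$

**The gap.** In the YES case, start from a maximum cut and move vertices to one side one at a time. Each move changes the cut by at most 3, so some cut has between $c_1\nu$ and $c_1\nu+3$ edges. Its Miss and Cost are within $O(1)$ of $\mathrm{Miss}^*$ and $\mathrm{Cost}^*$. For large $\nu$ it is affordable by (6), and (7) gives
$$OPT/D\ge T-\mathrm{Miss}^*-\eta\nu.\tag{8}$$
In the NO case, (4)–(7) give
$$OPT/D\le T-\mathrm{Miss}^*-3\eta\nu.\tag{9}$$
The relative gap is at least $2\eta\nu/T\ge\eta/(5K)=\Omega(\min\{\Gamma,\kappa\Gamma^2\})=\Omega(\delta^{36})$, with absolute constants. □

### 3.4 Curves That Are Not Concave

*Proof of Theorem 1(b).* For concave $F$, apply Lemma 1 and Theorem 2. Otherwise let $\hat F$ be the least concave majorant of $F$. It is a curve, because $F$ is bounded and continuous at zero. It is affine on each component $(a,b)$ of the nonempty open set $\{F<\hat F\}$. Its slope there is positive, since otherwise $F(a)=\hat F(a)$ and monotonicity would force $F=\hat F$ on $(a,b)$. In particular $b<\infty$, and the hazard rate of $\hat F$ strictly increases on $(a,b)$. So $\hat F$ is not DHR.

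Build the instance above for $\hat F$, taking $N_1,N_2\ge30K/\eta$, and give all users the curve $F$. Since $F\le\hat F$, (9) still holds.

In the YES case, suppose that a group of $N$ users was offered a price $p$ lying in a component $(a,b)$. Offer $b$ to $\lfloor N(p-a)/(b-a)\rfloor$ of them and $a$ to the rest. This costs no more, and the average acceptance probability is at least $\hat F(p)-1/N$. A walk visits at most three groups, so Miss grows by at most $3T/\min\{N_1,N_2\}\le\eta\nu$. Hence (8) holds with $2\eta\nu$ in place of $\eta\nu$, and a constant gap remains. □

## 4 Pricing Strategies Beyond $1-1/e$

In this section the curves are concave. For the algorithm they may differ between users, and we write $\rho=\min_i\rho(F_i)$.

### 4.1 A Discrete Exchange Strategy

As in [17], we divide the budget into $m$ pieces of size $b=B/m$. We then flatten the curves and allow pieces to be moved. For $0<\varepsilon\le1/8$, take
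$$L=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad m=\lceil nL/\varepsilon\rceil.$$
Let $\pi_{ij}=\bar F_i(jb)/\bar F_i((j-1)b)$, with $0/0=0$, and define
$$s_i(k)=\max\Big\{(1-\varepsilon)^k,\ \prod_{l=1}^k\max_{j\le l}\pi_{ij}\Big\},\qquad g(\mathbf k)=\sum_R\omega_R\Big(1-\prod_{i\in R}s_i(k_i)\Big).$$
For IC and LT, the weights $\omega_R$ are estimated from $O(n^2/\varepsilon^2)$ live-edge graphs. Write $\Delta_i^+=g(\mathbf k+\mathbf e_i)-g(\mathbf k)$ and $\Delta_i^-=g(\mathbf k)-g(\mathbf k-\mathbf e_i)$.

**Algorithm 1.** *DiscreteExchange*

1. Let $\mathbf k$ be the best of $m\mathbf e_1,\dots,m\mathbf e_n$ under $g$.
2. While some $i,j$ have $k_i\ge1$ and $\Delta_j^+>\Delta_i^-+\varepsilon g(\mathbf k)/m$, move one piece from $i$ to $j$.
3. Return the prices $b\mathbf k$.

**Theorem 3.** *For concave curves, Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$ and returns prices of spread at least $(1-8\varepsilon)\rho\cdot OPT$. For IC and LT this holds with probability at least $1-2^{-n}$.*

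*Proof.* We first assume that the weights are exact.

**Flattening.** Each $s_i$ is positive, nonincreasing and log-convex. Indeed, it is a maximum of two such sequences, unless $\pi_{i1}=0$, in which case it equals $(1-\varepsilon)^k$. Thus $\ell_i=-\ln s_i$ is concave, with increments in $[0,-\ln(1-\varepsilon)]$. Also $s_i(k)\ge\bar F_i(kb)$, so $g(\mathbf k)\le f(b\mathbf k)$.

For $j\le l$, the hazard rate of user $i$ satisfies
$$-\ln\pi_{ij}=\int_{(j-1)b}^{jb}h\ \ge\int_{(l-1)b}^{lb}h_*.$$
Hence the product in $s_i(k)$ is at most $1-G_i(kb)$. For $k\ge L$ this gives
$$1-s_i(k)\ge\min\{1-\varepsilon,G_i(kb)\}\ge(1-\varepsilon)\rho F_i(kb).$$

Let $\mathbf p^*$ be optimal and $k_i^*=\max\{L,\lceil(1-\varepsilon)p_i^*/b\rceil\}$. Then $\sum_ik_i^*\le nL+(1-\varepsilon)m\le m$. By concavity, $1-s_i(k_i^*)\ge(1-\varepsilon)^2\rho F_i(p_i^*)$. As a function of the acceptance probabilities, (1) is monotone and concave along rays from the origin. Therefore the best value $g^*$ attainable with $m$ pieces satisfies
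$$g^*\ge(1-\varepsilon)^2\rho\cdot OPT.\tag{10}$$

**Running time.** The sequences $s_i$ are convex and nonincreasing, so every marginal gain $\Delta_j^+$ is nonincreasing in $\mathbf k$. A move therefore gains at least $\Delta_j^+-\Delta_i^->\varepsilon g(\mathbf k)/m$. By subadditivity the initial value is at least $g^*/n$. So there are $O(m\varepsilon^{-1}\log n)$ moves.

**Near optimality.** At termination let $\lambda=\min\{\Delta_i^-:k_i\ge1\}$. If $\mathbf k$ is built one piece at a time, each piece given to $i$ gains at least $\Delta_i^-$. Hence $m\lambda\le g(\mathbf k)$.

Let $U_i=\sum_{R\ni i}\omega_R\prod_{j\in R}s_j(k_j)$. For any allocation $\mathbf k'$ of $m$ pieces, convexity of the exponential gives
$$g(\mathbf k')-g(\mathbf k)\le\sum_iU_i\big(\ell_i(k_i')-\ell_i(k_i)\big).$$
Let $d_i^+$ and $d_i^-$ be the increments of $\ell_i$ just after and just before $k_i$. Then
$$\Delta_i^+=U_i(1-e^{-d_i^+})\ge(1-\varepsilon)U_id_i^+,\qquad\Delta_i^-=U_i(e^{d_i^-}-1)\le\frac{U_id_i^-}{1-\varepsilon}.$$
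Passing from $\mathbf k$ to $\mathbf k'$ adds and removes the same number of pieces, which is at most $m$. By concavity of $\ell_i$ and the stopping rule,
$$g(\mathbf k')-g(\mathbf k)\le m\Big(\frac{\lambda+\varepsilon g(\mathbf k)/m}{1-\varepsilon}-(1-\varepsilon)\lambda\Big)\le4\varepsilon g(\mathbf k).$$
With (10), this gives $f(b\mathbf k)\ge(1-6\varepsilon)\rho\cdot OPT$.

**Sampling.** A nonempty seed set reaches between 1 and $n$ users. By Chernoff's bound and a union bound, $O(n^2/\varepsilon^2)$ samples estimate the spread of every seed set within a factor $1\pm\varepsilon$, with probability at least $1-2^{-n}$. Each $f(\mathbf p)$ is an average of these spreads. Applying the argument above to the sampled weights loses a further factor of at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. □

For DHR curves $\rho=1$, which proves Theorem 1(a).

### 4.2 When Is the Ratio Optimal?

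A nondecreasing hazard rate is a common assumption in pricing [10]. For concave curves with this property, flattening loses only what must be lost.

**Theorem 4.** *Let $F$ be a concave curve with $h_0=F'(0)<\infty$ and $h\ge h_0$ everywhere. Then*
$$\rho(F)=\inf_{p>0}\frac{1-e^{-h_0p}}{F(p)}.$$
*In the Coverage and IC models, approximating $\mathrm{Pricing}(F)$ within any constant in $(\rho(F),1]$ is NP-hard.*

*Proof.* Since $h(p)\to h_0$ as $p\to0$, we have $h_*\equiv h_0$, which gives the formula.

We use [7, Proposition 3.2]. For all constants $A>1$ and $0<\eta<1/e$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases:

- some $k$ sets cover the universe;
- for every $j\le Ak$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\eta$ of the universe.

In the second case, any number $j$ of sets covers at most a fraction $1-e^{-j/k}+\eta+e^{-A}$.

Fix a rational $p>0$ and let $B=kp$. Create one hub for each set and $D$ followers for each element. Join each hub to the followers of its elements by directed edges of probability 1. Let $n_f$ be the number of followers, and choose $D=O(k)$ with $D\ge h_0B/\eta$.

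In the first case, offering $p$ to the covering hubs gives $OPT\ge n_fF(p)$. In the second case, $F(x)\le h_0x$ shows that any feasible prices produce at most $h_0B=kh_0p$ initial adopters in expectation. By Jensen's inequality, the accepting hubs reach an expected fraction of at most $1-e^{-h_0p}+\eta+e^{-A}$ of the followers. The adopters themselves add at most $h_0B\le\eta n_f$. The ratio between the two cases is thus at most
$$\frac{1-e^{-h_0p}+2\eta+e^{-A}}{F(p)}.$$
Choosing $p$, and then $\eta$ and $A$, brings this arbitrarily close to $\rho(F)$. □

## 5 Evaluations

We evaluate $\rho$ analytically for the exponential curve and for the three families used in [17], which equal 1 for $p\ge\tau$. In the hardness statements, $\tau$ and $r$ are constants shared by all users.

**Table 1.** Approximability for particular valuation curves

| $F(p)$ | $\rho(F)$ | Status |
|---|---|---|
| $1-e^{-p/\tau}$ | $1$ | approximation scheme in all three models |
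| $p/\tau$ | $1-1/e$ | exact threshold for Coverage and IC (known [8]) |
| $\dfrac{(r+\tau)p}{(r+p)\tau}$, with $\tau\le r$ | $1-e^{-1-\tau/r}$ | exact threshold for Coverage and IC |
| $\sqrt{p/\tau}$ | $1-\tfrac12e^{-3/2}\approx0.888$ | achievable up to $\varepsilon$; constant hardness gap in all three models |

For the rational curve, $h(p)=1/(\tau-p)+1/(r+p)$ is nondecreasing when $\tau\le r$. With $x=h_0p$, we have $G/F=(1-e^{-x})\big(\frac1x+\frac{\tau}{r+\tau}\big)$ for $p\le\tau$. This decreases because $e^x-1\ge x+x^2/2$, so the infimum is at $p=\tau$.

For the square root, take $\tau=1$. The hazard rate falls to 2 at $p=1/4$ and then rises. Hence $G=F$ up to $1/4$, and $G(p)=1-\frac12e^{1/2-2p}$ afterwards. There $2pG'\le G$, so $G/F$ decreases until $p=1$.

The classification also shows that the way the budget is counted matters. Suppose that only accepted offers are paid, and that the constraint is $\sum_ip_iF(p_i)\le B$. This is the pricing problem for the curve $\tilde F$ defined by $\tilde F(pF(p))=F(p)$. For $F(p)=1-e^{-p}$, the hazard rate of $\tilde F$ at $pF(p)$ is $1/(1+(p-1)e^{-p})$, which rises for $p>2$. Thus exponential valuations admit an approximation scheme when all offers are charged, but have a constant hardness gap when expected payments are charged.

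## 6 Conclusion

We classified the continuous valuation curves with $F(0)=0$ by the complexity of pricing in the Coverage, IC and LT models. The dividing line is a nonincreasing hazard rate. For concave curves, the unavoidable loss is polynomially related to the explicit quantity $1-\rho(F)$. It equals that quantity for Coverage and IC when the hazard rate is nondecreasing.

Several questions remain. We have not optimized the exponent 36. We have not determined the exact threshold for curves whose hazard rate first falls and then rises, such as the square root. The exact threshold in the LT model is also left open for the hard curves.
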